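# Fitted Control Variate Coefficients Can Beat the Optimal Ones in Quasi-Monte Carlo

Claude

*Autonomous unpublished manuscript*

*Abstract.* In randomized quasi-Monte Carlo, the coefficients of $J$ control variates can be fitted by least squares from $R$ independent replicates of $n$ points each. The fit is ordinarily viewed as an imperfect substitute for the optimal coefficient. We show that it can be better by a power of $n$. Consider linearly scrambled base 2 digital nets, such as Sobol' nets, in any fixed dimension, with a fixed $R\ge\max(J+3,3(J+1)/2)$. Let the control variates be almost any $J$ paths of a suitable Gaussian process unrelated to the integrand. For every nonconstant integrand of mixed Sobolev smoothness $(J+3)/2$, the fitted coefficient gives mean square error $n^{-3-J+o(1)}$, while the optimal coefficient gives $n^{-3+o(1)}$. Nested scrambling has the same covariances but allows no improvement on $n^{-3}$. For integrands of smoothness $R$, a clipped estimator with $R-1$ random control variates attains $n^{-2-R+o(1)}$, whereas the median of the same replicates cannot improve on $n^{-2-\lceil R/2\rceil}$.

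*Key words and phrases:* Digital nets, linear scrambling, median of means, regression estimator, Walsh functions.

## 1. INTRODUCTION

Our problem is to estimate
$$I=\int_{[0,1)^s} f(x)\,dx$$
with the help of control variates $h=(h_1,\dots,h_J)^T$, $J\ge1$, whose integral $\theta$ is known. We draw $R$ independent replicates of an $n$ point randomized quasi-Monte Carlo (RQMC) rule. Replicate $r$ gives averages $\hat I_r$ of $f$ and $\hat H_r$ of $h$. With a bullet denoting the mean over $r$, the control variate estimate is
$$\hat I_\beta=\hat I_\bullet-\beta^T(\hat H_\bullet-\theta).\tag{1}$$

Hickernell, Lemieux and Owen (2005) showed that the coefficient $\beta_{\rm rqmc}$ minimizing the variance of (1) can differ from its Monte Carlo counterpart. They proposed estimating it by the slope $\hat\beta$ in the least squares regression, with intercept, of $\hat I_r$ on $\hat H_r$. They suggested that $R=J+5$ might be enough. In the discussion, L'Ecuyer warned of noise and bias for small $R$, and the rejoinder left the size of the bias open.

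That exchange treats $\beta_{\rm rqmc}$ as the ideal. We ask whether a user who knew $\beta_{\rm rqmc}$ might do better to ignore it and use $\hat\beta$.

Under random linear scrambling the answer is yes. The variance of a linearly scrambled net comes from rare bad scrambles, and a scramble that is bad for $f$ is also bad for a generic smooth function. Least squares can spend one coefficient on cancelling each bad replicate. It then takes $J+1$ bad replicates to do harm, so each control variate removes a factor of about $n$ from the mean square error (MSE). The control variates need not resemble $f$. A coefficient fixed in advance cannot do this, because the value needed depends on which bad scramble occurred.

Section 2 reviews scrambled nets and earlier treatments of their outliers. Section 3 introduces the control variates. Section 4 states the results, with their conditions on $R$ and on smoothness. Sections 5 and 6 prove the upper bounds and Section 7 proves the lower bounds. Section 8 works through two one-dimensional examples, and Section 9 has conclusions.

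### 1.1 Notation

The total sample size is $Rn$ with $n=2^m$. Limits are taken as $m\to\infty$ with all other parameters fixed. The letter $C$ denotes a constant that does not depend on $m$ or on the scrambles. We write $A\lesssim B$ when $A=O(n^\varepsilon B)$ for every $\varepsilon>0$. The symbols $E$, Var and MSE refer to the scrambles, with $h$ fixed. Expectation over random control variates, with the points fixed, is $E_h$.

A function is *smooth* if its mixed partial derivatives of order at most one in each variable are continuous on $[0,1]^s$. For real $a\ge2$, give the Sobolev space $H^a[0,1]$ any of its equivalent Hilbert norms. Its $s$-fold tensor product is $\mathcal H_a$, which contains $C^\infty[0,1]^s$. We use $\|\cdot\|$ for the norm of $\mathcal H_a$ and of its dual, and $\|\cdot\|_2$ for the Euclidean norm of a vector or array.

## 2. SCRAMBLED NETS

### 2.1 Two Scrambles

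For each $m$, let $C_1,\dots,C_s$ be nonsingular $m\times m$ binary matrices that generate a $(t,m,s)$ net in base 2, with $t$ independent of $m$. Sobol' nets are an example. These nets are fixed throughout.

In the *linear scramble* of Matoušek (1998), coordinate $j$ of point $i$ has binary digits $M_jC_j\vec\imath+D_j$ mod 2, where $\vec\imath$ ranges over $\{0,1\}^m$. The $\infty\times m$ matrix $M_j$ has ones on the diagonal and zeros above it. Its other entries, and those of $D_j$, are independent fair bits.

In the *nested scramble* of Owen (1995), each digit is flipped by a fair coin, with an independent coin for each coordinate and each string of preceding digits. The two scrambles give the same variance for every square integrable function; see, for example, Goda, Liu and Tempone (2026, Remark 1). They therefore have the same $\beta_{\rm rqmc}$.

### 2.2 Walsh Expansion

We index Walsh functions by $k=(k_1,\dots,k_s)$, where each $k_j$ is a finite set of digit positions. The value ${\rm wal}_k(x)$ is $-1$ raised to the sum of those digits of $x$, and $\hat g(k)=\int g\,{\rm wal}_k$. We write $k=0$ when all the sets are empty. Put $\mu(k)=\sum_j\max k_j$, with $\max\varnothing=0$.

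Let $L(g)$ be the integration error of one linearly scrambled net. Then
$$L(g)=\sum_{k\ne0}Z(k)S(k)\hat g(k),\tag{2}$$
where $Z(k)$ indicates that the rows of the matrices $M_jC_j$ named by $k$ sum to zero. The signs $S(k)={\rm wal}_k(D)$ are fair, pairwise independent and independent of the $M_j$. Equation (2) holds in mean square. It holds pointwise when $g$ is continuous and $\sum|\hat g(k)|<\infty$. For $k\ne0$,
$$\begin{aligned}&Z(k)=0\quad\text{if }\mu(k)\le m-t,\qquad EZ(k)\le 2^{t+s}/n,\\ &EZ(k)=1/n\quad\text{if $k$ contains a position beyond }m.\end{aligned}\tag{3}$$
The first statement in (3) is the net property. For the others and for (2), see Pan and Owen (2024, Sections 3 and 4).

Let $B_j\subseteq k_j$, and let $\Omega_B$ be the set of $x$ whose digits at the positions in $B=(B_1,\dots,B_s)$ vanish. Let $T_{j\ell}$ add $2^{-\ell}$ to argument $j$ of a function. Summing over the digits in $B$ gives
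$$\hat g(k)=\int_{\Omega_B}{\rm wal}_k(x)\prod_{j}\prod_{\ell\in B_j}(1-T_{j\ell})\,g(x)\,dx.\tag{4}$$

Suppose that $g$ is smooth, and let $B$ hold the largest position of each nonempty $k_j$. By (4) and Bessel's inequality, the squares $\hat g(k)^2$ that share this $B$ sum to $O(4^{-\mu(k)})$. Together with (2) and (3), this gives
$$\sum_{\mu(k)>m-t}\hat g(k)^2\lesssim n^{-2}\qquad\text{and}\qquad E(L(g)^2)\lesssim n^{-3},\tag{5}$$
which is the familiar rate of Owen (1997).

### 2.3 Outliers

Pan and Owen (2023, 2024) found that for very smooth integrands the variance in (5) is due to outliers, and they removed these by taking a median. Pan (2026) proved nearly optimal rates for the median when $R$ grows like $\log n$. Liu (2025) considered fixed $R$. Theorem 3(b) below limits the rates that are possible in that case.

Another remedy is to compute a figure of merit for several random nets and keep the best one, as in Harase (2015) and Goda, Liu and Tempone (2026). Matsumoto, Ohori and Yoshiki (2018) showed that the error of a digital net on one exponential function approximates a worst-case error. Their use of a test function to expose a bad net is the closest precedent we know for the mechanism studied here.

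Arbitrarily high rates are also available from the higher order nets of Dick (2008). What is new below is that ordinary regression produces such rates from ordinary nets, and that its exponent can be found exactly.

## 3. CONTROL VARIATES

### 3.1 The Regression Estimator

For Gaussian replicates and $R>J+2$, estimating $\beta$ multiplies the optimal variance by $(R-2)/(R-J-2)$ (Lavenberg and Welch, 1981). Oates and Girolami (2016) and Portier and Segers (2019) improved convergence rates using spaces of control variates that grow with $n$ and approximate $f$. Our control variates stay fixed.

Let $L_r$ be the error functional of replicate $r$. The error $\hat I_{\hat\beta}-I$ is the intercept in the regression of $L_r(f)$ on $L_r(h)$. It has the form $\sum_rw_rL_r(f)$, where the weights sum to 1 and depend only on $L_1(h),\dots,L_R(h)$. If SS is the residual sum of squares, then for every $r$,
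$$|\hat I_{\hat\beta}-I|\le|L_r(f)|+|\hat\beta^TL_r(h)|+{\rm SS}^{1/2}.\tag{6}$$
Any convention may be used when the regression is singular.

The *clipped* estimate $\tilde I$ is the point of $[\min_r\hat I_r,\max_r\hat I_r]$ nearest to $\hat I_{\hat\beta}$. Projection onto an interval is a contraction, so
$$|\tilde I-I|\le\min\Big(\max_r|L_r(f)|,\ |\hat I_{\hat\beta}-I|+\min_r|L_r(f)|\Big).\tag{7}$$

### 3.2 Generic Control Variates

DEFINITION 1. *Gaussian control variates of order $a$* are $J$ independent, continuous, mean zero Gaussian processes whose covariance is the reproducing kernel of $\mathcal H_a$. *Product control variates of order $a$* are $h_j(x)=\prod_{i=1}^sg_{ji}(x^i)$, where the $g_{ji}$ are independent one-dimensional processes of that kind. Both types are independent of the scrambles.

The two types have the same covariance. For integer $a$, use the squared norm $\sum_{i<a}g^{(i)}(0)^2+\int(g^{(a)})^2$. Then $g_{ji}$ is a random polynomial plus an $(a-1)$-fold integrated Brownian motion. Taken with its derivatives and its running integral, it is a Gaussian Markov process. Thus $\theta$ and all the required values of product control variates can be simulated in $O(n\log n)$ operations.

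We need two facts about these paths. First, evaluation of $g$ and of $g'$ at $x$ is Hölder continuous in $x$ in the dual norm of $H^a[0,1]$. Hence members of $\mathcal H_a$ are smooth. By Kolmogorov's continuity criterion, so are almost all paths of either type.

Second, almost surely no $\beta^Th$ with $\beta\ne0$ lies in $\mathcal H_a$. In the Gaussian case, take orthonormal functionals $\Lambda_1,\Lambda_2,\dots$ that are finite combinations of point evaluations. The strong law for $\Lambda_i(h)\Lambda_i(h)^T$ gives $\sum_i\Lambda_i(\beta^Th)^2=\infty$ for all $\beta\neq0$, which Bessel's inequality forbids in $\mathcal H_a$. In the product case, first fix $x^2,\dots,x^s$.

## 4. CONVERGENCE RATES

### 4.1 The Fitted Coefficient

THEOREM 1. *Use linear scrambling, with $a\ge(J+3)/2$ and $R\ge J+\max(a,3)$. For almost all Gaussian control variates of order $a$,*
$$E\sup_{\|f\|\le1}(\hat I_{\hat\beta}-I)^2\lesssim n^{-3-J},\qquad E\sup_{\|f\|\le1}|\hat I_{\hat\beta}-I|\lesssim n^{-\min(a,J+2)}.\tag{8}$$
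*Both bounds also hold on average over $h$.*

The choice $R=J+5$ is covered for $J\le7$, by taking $a=5$. The almost sure bounds also hold for $h^0+\delta h$, given any $h^0\in\mathcal H_a^J$ and $\delta\ne0$. This follows from the Cameron–Martin theorem and the invariance of $\hat I_{\hat\beta}$ under rescaling of $h$. An arbitrarily small perturbation thus gives these rates to any control variates in $\mathcal H_a$.

The lower bounds need no genericity.

THEOREM 2. *Let $1,h_1,\dots,h_J,f$ be smooth and linearly independent, let $R\ge J+1$, and put*
$$\rho^2=\min_\beta\frac1{12}\int\|\nabla(f-\beta^Th)\|_2^2\,dx>0.$$

(a) *Under either scramble, $\liminf n^3\min_\beta{\rm Var}(\hat I_\beta)\ge\rho^2/R$.*

(b) *Under nested scrambling, $\liminf n^3\,{\rm MSE}(\hat I_{\hat\beta})\ge\rho^2/R$.*

(c) *Under linear scrambling, $\liminf n^{3+J}\,{\rm MSE}(\hat I_{\hat\beta})>0$.*

Part (a) is essentially the known variance barrier (Pan and Owen, 2023, Section 3). By conditioning, it also applies to any coefficient estimated from an independent pilot sample. Combining the two theorems with (5) and Section 3.2 answers our question.

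COROLLARY 1. *Under the conditions of Theorem 1, for almost every $h$ and every nonconstant $f\in\mathcal H_a$,*
$${\rm MSE}(\hat I_{\hat\beta})=n^{-3-J+o(1)}\qquad\text{while}\qquad{\rm MSE}(\hat I_{\beta_{\rm rqmc}})=n^{-3+o(1)}.$$
*If $a>(J+3)/2$, then the squared bias of $\hat I_{\hat\beta}$ is a vanishing fraction of its MSE.*

### 4.2 Clipping

Clipping removes the need for spare replicates and admits the inexpensive product control variates.

THEOREM 3. *Use linear scrambling.*

(a) *Let $a\ge J+1$ and $R\ge J+1$. For almost all Gaussian or product control variates of order $a$, and also on average over them,*
$$E\sup_{\|f\|\le1}(\tilde I-I)^2\lesssim n^{-3-J}.$$

(b) *Let $f$ be smooth and nonconstant. Every estimate that lies in $[\min_r\hat I_r,\max_r\hat I_r]$ has $\liminf n^{2+R}\,{\rm MSE}>0$. The median of the $\hat I_r$ has $\liminf n^{2+\lceil R/2\rceil}\,{\rm MSE}>0$.*

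With $J=R-1$ and $a=R$, clipped regression therefore has the best exponent of any estimate that stays within the range of the replicates. For example, take five replicates and a nonconstant $f\in\mathcal H_5$. The MSE exponent is 3 for the mean, at most 5 for the median and 7 for clipped regression.

## 5. WORST-CASE ERRORS OF THE REPLICATES

In this section and the next the scramble is linear. Let $\sigma_r=\|L_r\|$ and $Y_r=n\sigma_r$. Order statistics are decreasing, so that $\sigma_{(1)}\ge\dots\ge\sigma_{(R)}$.

### 5.1 Bad Replicates Are Rare

The first lemma uses the digit weights of Dick (2008) and the usual QMC device of raising an error bound to a power $p\le1$.

LEMMA 1. *For $a\ge2$ and $q_1,\dots,q_R\ge0$,*
$$E\prod_{r=1}^RY_{(r)}^{q_r}\lesssim n^{-\sum_r\min(1,(a-1)q_r)}.$$

PROOF. Put $\nu=\lceil a\rceil$ and $p=1/(a-1)\le1$. Let $\alpha_1=\dots=\alpha_{\nu-1}=1$ and $\alpha_\nu=a-\nu+1$. For a set $\kappa=\{\ell_1>\ell_2>\cdots\}$, padded with zeros, define $\mu_a(\kappa)=\sum_{i\le\nu}\alpha_i\ell_i$.

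In one dimension, extend $g$ boundedly to $H^a(\mathbb R)$. Apply (4) with the $\nu$ largest positions of $\kappa$, or all of them if there are fewer. For $0\le\alpha\le1$ we have $|1-\exp(\sqrt{-1}\,\omega2^{-\ell})|\le2(|\omega|2^{-\ell})^{\alpha}$. The Cauchy–Schwarz inequality and Plancherel's theorem then give $|\hat g(\kappa)|\le C2^{-\mu_a(\kappa)}\|g\|$.

Norms of tensor products of functionals multiply. The same bound therefore holds in $s$ dimensions with $\mu_a(k)=\sum_j\mu_a(k_j)$.

At most $2^{\ell_\nu}$ sets $\kappa$ share the values $\ell_1,\dots,\ell_\nu$. Because $p\sum_{i\ge2}\alpha_i=1$,
$$\sum_{\max\kappa=\ell}2^{-p\mu_a(\kappa)}\le2^{-p\ell}\sum_{\ell\ge\ell_2\ge\dots\ge\ell_\nu\ge0}\ \prod_{i=2}^{\nu-1}2^{-p(\ell_i-\ell_\nu)}\le C(\ell+1)2^{-p\ell}.$$
It follows that Walsh series converge absolutely in $\mathcal H_a$, and that
$$\sum_{\mu(k)>m-t}2^{-p\mu_a(k)}\le C\sum_{\ell>m-t}(\ell+1)^{2s-1}2^{-p\ell}\le Cm^{2s-1}n^{-p}.$$

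By (2), $\sigma_1^p\le C\sum_{k\ne0}Z(k)2^{-p\mu_a(k)}$. By (3), we always have $Y_1^p\le Cm^{2s-1}$, and also $EY_1^p\le Cm^{2s-1}/n$. Thus $EY_1^q\lesssim n^{-1}$ for $q\ge p$. Jensen's inequality gives $EY_1^q\lesssim n^{-q/p}$ for $q<p$.

Finally, bound the product of order statistics by the sum of the corresponding products over all $R!$ orderings, and use independence. □

### 5.2 Replicates Are Well Separated

Consider the quadratic form $\|\sum_rc_rL_r\|^2$ on *contrasts*, the vectors $c\in\mathbb R^R$ with $\sum_rc_r=0$. Let its eigenvalues be $\tau_1^2\ge\dots\ge\tau_{R-1}^2$, and put $\tau_R=0$. The Courant–Fischer theorem, applied to contrasts that vanish on the $i-1$ worst replicates, gives
$$\tau_i\le\sqrt R\,\sigma_{(i)}\le C.\tag{9}$$
A lower bound comes from bump functions, in the manner of Bakhvalov (1959).

LEMMA 2. *For $n>8^R$ there is a random integer $N\ge1$ such that $\Pr(N>j)\le(8^R/n)^j$ and $\tau_{R-1}^{-1}\le C(8^Nn)^a$.*

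PROOF. We use only the first coordinate. Each replicate has one point for each string $u\in\{0,1\}^m$ of leading digits. Each later digit is an affine function of $u$ over the field of two elements. The linear parts of these functions are uniform and independent over digits and replicates.

Divide the later digits into consecutive blocks of three. Let $N$ be the first block whose $3R$ linear parts are linearly independent. Blocks fail independently, each with probability at most $8^R/n$. Put $\delta=8^{-N}/n$.

Given a unit contrast $c$, choose $r$ with $|c_r|\ge R^{-1/2}$. Let $U$ be the set of $u$ for which block $N$ reads 001 in replicate $r$ and begins with 1 in every other replicate. These are $R+2$ independent affine conditions, so $|U|=2^{-R-2}n$.

For $u\in U$, the point $x_u$ of replicate $r$ lies in $[z+\delta,z+2\delta]$ for some multiple $z$ of $8\delta$. All points of $(x_u-\delta,x_u+\delta)$ have leading digits $u$, and their block $N$ begins with 0. These intervals are therefore disjoint and contain no other sample points.

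Fix $\varphi\in C^\infty$ with support in $(-1,1)$ and $\varphi(0)=1$. Put
$$\psi(x)=\sum_{u\in U}\varphi\big((x^1-x_u)/\delta\big).$$
Its $j$th derivative has $L^2$ norm $O(\delta^{-j})$, so interpolation gives $\|\psi\|\le C\delta^{-a}$. The integral of $\psi$ cancels in a contrast, leaving
$$\Big|\sum_{r'}c_{r'}L_{r'}(\psi)\Big|=|c_r||U|/n\ge R^{-1/2}2^{-R-2}.$$
Dividing by $\|\psi\|$ completes the proof. □

## 6. REGRESSION ON GENERIC CONTROL VARIATES

### 6.1 A Deterministic Bound

Let $u_1,\dots,u_{R-1}$ be orthonormal eigenvectors of the form in Section 5.2. For $n>8^R$, the functionals $\Lambda_i=\tau_i^{-1}\sum_ru_{ir}L_r$ are almost surely defined, and they are orthonormal. Define the $(R-1)\times J$ matrix $G$ by $G_{ij}=\Lambda_i(h_j)$. Let $z=L_r(h)/\sigma_r$ for a replicate $r$ with $\sigma_r=\sigma_{(R)}$.

For Gaussian control variates, given the points, $G$ has independent standard normal entries, and so does $z$. The regression is then a Gaussian sketch like those of Halko, Martinsson and Tropp (2011). We have no oversampling, so we work instead with the classical expansion of least squares in minors (see Ben-Tal and Teboulle, 1990).

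For a set $S$ of rows, let $\tau_S=\prod_{i\in S}\tau_i$. When $|S|=J$, let $d_S$ be the corresponding minor of $G$. Write $d_0=d_{\{1,\dots,J\}}$ and define
$$\Delta=\sum_{|S|=J}\tau_S^2d_S^2,\qquad Q=\frac{\tau_1^2\cdots\tau_J^2}{\Delta},\qquad W=\sup_{\|f\|\le1}|\hat I_{\hat\beta}-I|.$$

LEMMA 3. *Suppose that $d_0\ne0$. Let $V=C(1+\|z\|_2)(1+\|G\|_2)^J$, with $C$ large enough in terms of $R$ and $J$. Then $VQ^{1/2}\ge1$ and*
$$W\le VQ^{1/2}(\sigma_{(R)}+\tau_{J+1}).$$

PROOF. For $\|f\|\le1$ put $y_i=\Lambda_i(f)$, so that $\|y\|_2\le1$. Once the intercept is eliminated, $\hat\beta$ minimizes $\sum_i\tau_i^2(y_i-(G\beta)_i)^2$.

Let $d_S^{(j)}$ be $d_S$ with column $j$ replaced by $y$. Cramer's rule, the Gram determinant formula for a distance and the Cauchy–Binet formula give
$$\hat\beta_j=\frac1\Delta\sum_{|S|=J}\tau_S^2d_Sd_S^{(j)},\qquad{\rm SS}=\frac1\Delta\sum_{|S|=J+1}\tau_S^2\det(G_S,y_S)^2.$$
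By the Cauchy–Schwarz inequality,
$$\hat\beta_j^2\le\Delta^{-1}\sum_S\tau_S^2(d_S^{(j)})^2\le C\|G\|_2^{2J-2}Q.$$
We also have ${\rm SS}\le C\|G\|_2^{2J}\tau_{J+1}^2Q$ and $1\le C\|G\|_2^{2J}Q$. Substitute these bounds into (6), using the replicate that defines $z$. □

### 6.2 The Unclipped Estimator

The bound $Q\le d_0^{-2}$ is not enough, because $d_0^{-2}$ has infinite mean. We combine it with two other bounds.

PROOF OF THEOREM 1. Let $d_1=d_{\{1,\dots,J-1,J+1\}}$ and $\gamma=\tau_1/\tau_{R-1}$. Then $1/Q$ is at least each of
$$d_0^2,\qquad(\tau_{J+1}/\tau_J)^2d_1^2,\qquad\gamma^{-2J}\det(G^TG).$$
Fix $0<\eta\le1/(2J)$. Taking weighted geometric means gives
$$\begin{aligned}Q&\le\gamma^{2J\eta}\,(\tau_J/\tau_{J+1})\,|d_0d_1|^{-(1-\eta)}\det(G^TG)^{-\eta},\\ Q^{1/2}&\le\gamma^{J\eta}\,|d_0|^{-(1-\eta)}\det(G^TG)^{-\eta/2}.\end{aligned}\tag{10}$$

We first average over $h$. By Gram–Schmidt orthogonalization of the rows, $|d_0|$ is a product of independent variables $\chi_1\cdots\chi_J$. Likewise $|d_0d_1|$ is a product of independent $\chi_2^2,\dots,\chi_J^2$ variables and two independent $\chi_1$ variables. Both products have finite negative moments of every order below 1.

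The determinant $\det(G^TG)$ is a product of independent variables $\chi^2_{R-J}\cdots\chi^2_{R-1}$. Since $R-J\ge3$, it has a finite negative moment of order $5/4$. All positive moments of $V$ are bounded.

Apply Hölder's inequality with reciprocal exponents $1-9\eta/10$ for the minors, $4\eta/5$ for $\det(G^TG)$ and $\eta/10$ for $V$. Lemma 3, (9) and (10) give
$$\begin{aligned}E_hW^2&\le C\gamma^{2J\eta}\big(\sigma_{(J)}\sigma_{(J+1)}+\sigma_{(J)}\sigma_{(R)}^2/\tau_{R-1}\big),\\ E_hW&\le C\gamma^{J\eta}\sigma_{(J+1)}.\end{aligned}\tag{11}$$

We next average over the scrambles. Both right sides of (11) are at most $C\tau_{R-1}^{-2}$. Fix an integer $j_0\ge2a+J+3$. By Lemma 2, the event $N>j_0$ contributes at most
$$Cn^{2a}\sum_{j>j_0}64^{aj}(8^R/n)^{j-1}=O(n^{-3-J})$$
to either expectation. On the event $N\le j_0$, both $\gamma$ and $1/\tau_{R-1}$ are $O(n^a)$. Since $\eta$ can be arbitrarily small, it remains to show that
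$$\begin{gathered}E(Y_{(J)}Y_{(J+1)})\lesssim n^{-J-1},\qquad E(Y_{(J)}Y_{(R)}^2)\lesssim n^{-J-a},\\ EY_{(J+1)}\lesssim n^{-\min(J+1,a-1)}.\end{gathered}\tag{12}$$

For the first bound, use $Y_{(J)}Y_{(J+1)}\le\prod_{r\le J+1}Y_{(r)}^{2/(J+1)}$ in Lemma 1, noting that $2(a-1)\ge J+1$. For the third, use $Y_{(J+1)}\le\prod_{r\le J+1}Y_{(r)}^{1/(J+1)}$.

For the second, put $b=\max(1,J/(a-1))$, so that $1\le b<2$. Then
$$Y_{(J)}Y_{(R)}^2\le Y_{(J)}^bY_{(R)}^{3-b}\le\prod_{r\le J}Y_{(r)}^{b/J}\prod_{r>J}Y_{(r)}^{(3-b)/(R-J)}.$$
Lemma 1 gives decay with exponent
$$J+\min\big(R-J,\ 2(a-1),\ 3(a-1)-J\big).$$
This is at least $J+a$, because $R-J\ge a\ge2$ and $2a\ge J+3$. So (12) holds, and (8) holds on average over $h$.

Finally, for each rational $\varepsilon>0$, the sum of $n^{3+J-\varepsilon}E(W^2)$ over all large $m$ has finite mean over $h$. It is therefore finite for almost every $h$. The same argument applies to $EW$. □

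### 6.3 The Clipped Estimator

Product control variates are multilinear in Gaussian variables, so we need moments of such forms.

LEMMA 4. *Let $F=\sum c_{i_1\dots i_d}\,\xi_{1i_1}\cdots\xi_{di_d}$, where the $\xi$'s are independent standard normal and $\|c\|_2=1$. For $-1<q<0$ and for $q\ge2$, the mean of $|F|^q$ is at most $(E|\xi|^q)^d$.*

PROOF. Let $F_j$ be the array left after summing over the first $j$ indices, so that $F_0=c$ and $F_d=F$. Given $F_{j-1}$, the array $F_j$ is centered Gaussian with mean squared norm $\|F_{j-1}\|_2^2$. Hence $\|F_j\|_2^2/\|F_{j-1}\|_2^2$ is a convex combination of $\chi^2_1$ variables. The function $x^{q/2}$ is convex, so the conditional mean of $\|F_j\|_2^q$ is at most $E|\xi|^q\,\|F_{j-1}\|_2^q$. Iterate this bound. □

PROOF OF THEOREM 3(a). By (7), (9), Lemma 3 and $Q\le d_0^{-2}$, the worst-case clipped error $\tilde W$ satisfies
$$\tilde W\le\min\big(\sigma_{(1)},\ CV\sigma_{(J+1)}/|d_0|\big).$$

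Expand each Gaussian process in an orthonormal basis of its Hilbert space. For either type of control variate, $d_0$ and the entries of $G$ and $z$ are then multilinear forms in at most $sJ$ independent Gaussian sequences. The entries have variance 1. The columns of $G$ are independent with mean zero and identity covariance, so $E_hd_0^2=J!$.

Lemma 4 and Hölder's inequality now bound $E_h(V/|d_0|)^{1-\eta}$ for $0<\eta<1$. Therefore
$$E_h\tilde W^2\le C\sigma_{(1)}^{1+\eta}\sigma_{(J+1)}^{1-\eta}\le Cn^{-2}\,Y_{(1)}^{1+\eta}\prod_{r=2}^{J+1}Y_{(r)}^{(1-\eta)/J}.$$
Since $a-1\ge J$, Lemma 1 gives $EE_h\tilde W^2\lesssim n^{-3-J(1-\eta)}$. Take $\eta$ arbitrarily small, and pass to almost every $h$ as before. □

## 7. LOWER BOUNDS

### 7.1 Fixed Coefficients and Nested Scrambling

PROOF OF THEOREM 2(a). Let $P_mg$ be the average of $g$ over dyadic cubes of side $1/n$. With $g=f-\beta^Th$, equations (2) and (3) give
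$$Rn^3\,{\rm Var}(\hat I_\beta)\ge n^2\int(g-P_mg)^2\,dx.$$
As a quadratic form on the span of $f,h_1,\dots,h_J$, the right side converges to the positive definite form $\frac1{12}\int\|\nabla g\|_2^2$. Its minimum over $\beta$ therefore converges to $\rho^2$. Nested scrambling has the same variance. □

PROOF OF THEOREM 2(b). Condition on the first $m$ digits of every coordinate of every point. Because the $C_j$ are nonsingular, the points are then independent and uniform on cubes of side $1/n$. Within each replicate, the centers of these cubes form a $(t,m,s)$ net.

Let $g=(h^T,f)^T$ and write $n^{3/2}L_r(g)=b_r+\zeta_r$, where $b_r$ is the conditional mean. The vector $\zeta_r$ is a sum of independent centered terms of size $O(n^{-1/2})$. Its covariance tends to the nonsingular matrix $\Sigma=\frac1{12}\int\nabla g\,\nabla g^T$. Along any sequence of conditionings, $\zeta=(\zeta_1,\dots,\zeta_R)$ thus converges in law to a vector $\zeta^*$ with independent $N(0,\Sigma)$ blocks.

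The $b_r$ need not converge, so we require some uniformity. For any polynomials $p_m$ of bounded degree,
$$\Pr(p_m(\zeta)>0)-\Pr(p_m(\zeta^*)>0)\to0.\tag{13}$$
For nonzero $p_m$, this follows by normalizing the coefficients and passing to subsequences on which $p_m\to p\ne0$, since $p(\zeta^*)\ne0$ almost surely.

The intercept is a rational function of $\zeta$ whose denominator is the Gram determinant. The event that the regression is nonsingular and $n^{3/2}|\hat I_{\hat\beta}-I|>x$ therefore has the form in (13).

Now replace $\zeta$ by $\zeta^*$. The regression is almost surely nonsingular. Given the $h$ components, the intercept is normal with variance $\rho^2\sum_rw_r^2\ge\rho^2/R$. Whatever its mean, we obtain
$$\liminf\Pr\big(n^{3/2}|\hat I_{\hat\beta}-I|>x\big)\ge\Pr\big(|N(0,\rho^2/R)|>x\big).$$
Multiply by $2x$, integrate over $x>0$ and apply Fatou's lemma. □

### 7.2 Linear Scrambling

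Let $\mathcal L$ be the set of functionals
$$\lambda(g)=\pm\frac14\int\frac{\partial g}{\partial x^i}\,{\rm wal}_k\,dx,$$
for all $i$ and all $k$, including $k=0$. The only smooth functions annihilated by all of $\mathcal L$ are constants. Each member of $\mathcal L$ describes a possible outlier.

LEMMA 5. *For $\lambda\in\mathcal L$ and large $m$, there is an event of probability $1/(2n)$ conditionally on which $nL(g)\to\lambda(g)$ in probability for every smooth $g$.*

PROOF. Form $k^*$ by adjoining position $m+1$ to $k_i$. Applying (4) to that position shows that $n\hat g(k^*)\to-\frac14\int(\partial g/\partial x^i)\,{\rm wal}_k$. The event is that $Z(k^*)=1$ and $S(k^*)$ has the required sign.

The condition $Z(k^*)=1$ determines row $m+1$ of $M_i$ from the other rows, and it leaves their joint law unchanged. Let $k'\ne0,k^*$. If $k'$ does not use that row, then the law of $Z(k')$ is unchanged. If it does, then $Z(k')=Z(k'\triangle k^*)$, and the nonzero symmetric difference $k'\triangle k^*$ does not use the row. In both cases the conditional mean of $Z(k')$ is at most $2^{t+s}/n$.

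By (3) and (5), the terms of (2) other than $k^*$ have conditional mean square $\lesssim n^{-3}$. Conditioning on the sign at most doubles this. □

PROOF OF THEOREM 2(c). By linear independence, there are $\lambda_1,\dots,\lambda_{J+1}\in\mathcal L$ for which the square matrix with rows $(\lambda_r(h)^T,\lambda_r(f))$ is nonsingular. Choose $c\ne0$ with $\sum_rc_r\lambda_r(h)=0$. Then $\sum_rc_r\lambda_r(f)\ne0$. By changing the signs of some $\lambda_r$, we may assume that all $c_r\ge0$. Put $\lambda_r=0$ and $c_r=0$ for $r>J+1$.

Impose the events of Lemma 5 on the first $J+1$ replicates. This has probability $(2n)^{-J-1}$. Conditionally, Lemma 5 and (5) show that $nL_r\to\lambda_r$ in probability on $f$ and $h$, for all $r\le R$.

Let $H$ be the $R\times J$ matrix with rows $\lambda_r(h)^T$, and let $e_r=\lambda_r(f)$. The matrix $H$ has rank $J$, with $c^TH=0$ and $c^T\mathbf 1>0$. The limiting design $(\mathbf 1,H)$ thus has full column rank. By continuity, $n(\hat I_{\hat\beta}-I)$ converges in conditional probability to $v^Te/v^T\mathbf 1$, where $v$ is the projection of $\mathbf 1$ onto the null space of $H^T$.

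That null space is spanned by $c$ and the coordinate vectors with $r>J+1$. Therefore
$$v^Te=(c^T\mathbf 1)(c^Te)/\|c\|_2^2\ne0.$$
The MSE is eventually at least a positive multiple of $n^{-2}(2n)^{-J-1}$. □

PROOF OF THEOREM 3(b). Choose $\lambda\in\mathcal L$ with $\lambda(f)>0$ and impose its event on all $R$ replicates. This has probability $(2n)^{-R}$. Conditionally, $n$ times the error of any estimate within their range tends to $\lambda(f)$.

For the median, impose the event on $\lceil R/2\rceil$ replicates and apply (5) to the others. Then $n$ times the error tends to $\lambda(f)$ for odd $R$, and to $\lambda(f)/2$ for even $R$. □

## 8. TWO SMALL EXAMPLES

In both examples $s=J=1$, $R\ge2$ and the scramble is linear.

### 8.1 An Exponential Control Variate

Let $h(x)=e^x$ and let $f$ be analytic on $[0,1]$. We show directly that ${\rm MSE}(\tilde I)\lesssim n^{-4}$.

Let $\|k\|_1$ be the sum of the positions in $k$. Since $|k|\le(2\|k\|_1)^{1/2}$, there are $2^{o(\ell)}$ indices with $\|k\|_1\le\ell$. For analytic $g$, equation (4) with $B=k$ gives $|\hat g(k)|\le2^{-\|k\|_1(1-o(1))}$. So for fixed $b>0$, the indices with $\|k\|_1>bm$ always contribute $\lesssim n^{-b}$ to (2). In particular $|L_r(f)|\lesssim n^{-1}$. Independence of the digits of $x$ gives
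$$|\hat h(k)|=(e-1)\prod_{\ell\in k}\tanh(2^{-\ell-1})\ge8^{-\|k\|_1}.$$

Say that $k\ne0$ *occurs* if $Z(k)=1$. Distinct indices $k$ and $k'$ can occur in one replicate only if their parts beyond position $m$ are nonempty and distinct. The probability is then $n^{-2}$. Outside an event of probability $\lesssim n^{-2}$, there is thus at most one occurrence with $\|k\|_1\le9m$ among all the replicates. By (7), the exceptional event adds $\lesssim n^{-4}$ to the MSE.

If no index with $\|k\|_1\le2m$ occurs, then $\max_r|L_r(f)|\lesssim n^{-2}$ and (7) applies again. Otherwise, suppose that one occurs in replicate 1. Then $|L_1(h)|\ge n^{-6}/2$ for large $n$, while the other replicates have errors $O(n^{-8})$ for both $f$ and $h$. Hence $\hat\beta=O(n^6)$.

The line through the origin and $(L_1(h),L_1(f))$ has residuals $O(n^{-2})$, so ${\rm SS}=O(n^{-4})$. Now (6) with $r=2$ and (7) give $\tilde I-I=O(n^{-2})$, which proves the claim.

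### 8.2 A Linear Control Variate

Some control variates cannot see some bad scrambles. Take $h(x)=x$ and $f(x)=x^2$. For $k\neq0$, the coefficient $\hat h(k)$ vanishes unless $k$ is a single position.

In replicate 1, impose the event of Lemma 5 with $k=\{1\}$ and $\lambda(f)=1/8$. It makes row $m+1$ of the scrambling matrix equal to the nonzero first row. Require that row to be nonzero in the other replicates too. The combined event has probability of order $1/n$.

Given this event, the $L_r(h)$ depend only on later digits. They are independent, with a common continuous law. With conditional probability at least $1/R$, we therefore have $|w_1|=\max_r|w_r|\ge1/R$. Meanwhile $nL_1(f)\to1/8$ and $nL_r(f)\to0$ for $r>1$. It follows that $\liminf n^3\,{\rm MSE}(\hat I_{\hat\beta})>0$, so the rate in Theorem 1 does not extend to every smooth control variate.

## 9. CONCLUSIONS

Under linear scrambling, a control variate can help by revealing which replicates are bad, whether or not it correlates with the integrand. Only a coefficient fitted to the same replicates can use that information. Under the conditions of Theorem 1, the gain over the optimal coefficient is $n^{J+o(1)}$. Covariances cannot predict this gain, since nested scrambling has the same covariances and does not improve on the rate $n^{-3}$.

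Our results are asymptotic and assume exact arithmetic with infinitely many scrambled digits. The constants depend on $s$, $t$, $a$, $J$, $R$ and $h$, and we have not studied the sample sizes at which the gain appears. The upper bounds do not cover integrands with kinks, such as option payoffs.

We do not know the smallest $R$ for which the unclipped estimator attains $n^{-3-J+o(1)}$. It would also be useful to have explicit deterministic control variates, like the one in Section 8.1, for all $s$ and $J$.

## REFERENCES

BAKHVALOV, N. S. (1959). On approximate calculation of multiple integrals. *Vestnik Moskov. Univ. Ser. Mat. Meh. Astr. Fiz. Him.* **4** 3–18. (In Russian.)

BEN-TAL, A. and TEBOULLE, M. (1990). A geometric property of the least squares solution of linear equations. *Linear Algebra Appl.* **139** 165–170.

DICK, J. (2008). Walsh spaces containing smooth functions and quasi-Monte Carlo rules of arbitrary high order. *SIAM J. Numer. Anal.* **46** 1519–1553.

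GODA, T., LIU, Y. and TEMPONE, R. (2026). Quasi-Monte Carlo with a Hankel random digital net. arXiv:2604.24105.

HALKO, N., MARTINSSON, P. G. and TROPP, J. A. (2011). Finding structure with randomness: Probabilistic algorithms for constructing approximate matrix decompositions. *SIAM Rev.* **53** 217–288.

HARASE, S. (2015). Quasi-Monte Carlo point sets with small $t$-values and WAFOM. *Appl. Math. Comput.* **254** 318–326.

HICKERNELL, F. J., LEMIEUX, C. and OWEN, A. B. (2005). Control variates for quasi-Monte Carlo (with comments by P. L'Ecuyer and X.-L. Meng and a rejoinder). *Statist. Sci.* **20** 1–31.

LAVENBERG, S. S. and WELCH, P. D. (1981). A perspective on the use of control variables to increase the efficiency of Monte Carlo simulations. *Management Sci.* **27** 322–335.

LIU, Y. (2025). Affine matrix scrambling achieves smoothness-dependent convergence rates. arXiv:2505.00411.

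MATOUŠEK, J. (1998). On the $L_2$-discrepancy for anchored boxes. *J. Complexity* **14** 527–556.

MATSUMOTO, M., OHORI, R. and YOSHIKI, T. (2018). Approximation of quasi-Monte Carlo worst case error in weighted spaces of infinitely times smooth functions. *J. Comput. Appl. Math.* **330** 155–164.

OATES, C. J. and GIROLAMI, M. (2016). Control functionals for quasi-Monte Carlo integration. In *Proc. 19th International Conference on Artificial Intelligence and Statistics*.

OWEN, A. B. (1995). Randomly permuted $(t,m,s)$-nets and $(t,s)$-sequences. *Lecture Notes in Statist.* **106** 299–317. Springer, New York.

OWEN, A. B. (1997). Scrambled net variance for integrals of smooth functions. *Ann. Statist.* **25** 1541–1562.

PAN, Z. (2026). Automatic optimal-rate convergence of randomized nets using median-of-means. Preprint version arXiv:2411.01397.

PAN, Z. and OWEN, A. B. (2023). Super-polynomial accuracy of one dimensional randomized nets using the median of means. *Math. Comp.* **92** 805–837.

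PAN, Z. and OWEN, A. B. (2024). Super-polynomial accuracy of multidimensional randomized nets using the median-of-means. *Math. Comp.* **93** 2265–2289.

PORTIER, F. and SEGERS, J. (2019). Monte Carlo integration with a growing number of control variates. *J. Appl. Probab.* **56** 1168–1186.
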